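# Adversarial Inference with Many Moments: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

A structural model usually implies many more moments than its user is willing to match. The obstacle is bias. Optimal weights are estimated from the same data as the moments, and the resulting error grows with the number of moments (Altonji and Segal 1996; Newey and Smith 2004).

Kaji, Manresa, and Pouliot (2021, 2023) hand the moments to a classifier instead. With a logistic classifier and a fixed list of moments, their adversarial estimator has the same limit as the optimally weighted simulated method of moments (SMM). In their experiments, however, it is much less biased and suffers less as moments are added. Their efficiency theorems use either the oracle classifier or high-level conditions on an estimated one. They leave open how many moments the classifier can be given.

We answer this question for smooth, correctly specified models whose standardized moments obey the bounds in Assumption 1. Let there be $n$ observations, $m$ simulated draws, and $K\to\infty$ moments. Call an estimator *efficient* if, to first order, it matches the infeasible estimator that knows the optimal combination of the moments.

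1. If $m\ge 2n$, which includes the regime $n/m\to0$ of the existing efficiency results, the adversarial estimator can have a bias of order $K/n$, as SMM does. Efficiency is guaranteed only for $K=o(n^{1/2})$.
2. If $m=n$, that bias cancels, and the unmodified estimator is efficient for $K=o(n^{3/4})$. It is efficient for $K=o(n)$ when the parameter acts affinely on the moments.
3. Subtracting the fit that the classifier obtains on shuffled labels gives an estimator that is efficient for $K=o(n)$ in every model satisfying the assumption. It remains $\sqrt n$-consistent when $K$ is a small fixed fraction of $n$, where SMM can be inconsistent.

We show that none of the three efficiency ranges can be enlarged.

The closest work is Cigliutti and Manresa (2022), who use expansions of the Newey–Smith type to study the bias of an adversarial moment estimator with a fixed number of moments. The normality results of Donald, Imbens, and Newey (2003) and Newey and Windmeijer (2009) for nonlinear models require at least $K^2/n\to0$. Proportional growth has been treated for linear instrumental variables (Bekker 1994) and for tests with symmetrically distributed moments (Boot and Ligtenberg 2023). Here the moments may be skewed, and the simulator supplies the symmetry. Sample splitting, as in Altonji and Segal (1996), is another way to attack the bias; our estimators use none.

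Three ideas are borrowed. Indirect inference uses simulated samples of the observed size to reproduce a bias (Gouriéroux, Phillips, and Yu 2010). Subtracting a null fit has precedents in Tibshirani and Knight (1999) and Genevay, Peyré, and Cuturi (2018). Lei, Bickel, and El Karoui (2018) study high-dimensional M-estimators conditionally on the design through Poincaré inequalities. Our main technical step is a stability bound for logistic regression on random labels (Lemma 3). It does not need the Gaussian covariates of Sur and Candès (2019), or any independence among the moments.

## I. Methodology

### A. Model and Moments

The simulator produces $Y^\theta=G(\theta,Z)$, and the researcher records $X^\theta=h(Y^\theta)\in\mathbb R^K$. The observations $X_1,\dots,X_n$ are independent copies of $X=X^{\theta_0}$. The simulated vectors $X_1^\theta,\dots,X_m^\theta$ use $m$ further independent shocks, held fixed as $\theta$ varies. The two sample means are $\bar X$ and $\bar X^\theta$.

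The parameter space $\Theta$ is a fixed compact rectangle in $\mathbb R^d$. The model and $\theta_0$ may change with $n$. We take $\operatorname{Var}X$ to be nonsingular. All estimators below are unchanged by invertible affine transformations of the moments, so we normalize $EX=0$ and $\operatorname{Var}X=I$. The researcher need not know this normalization. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**ASSUMPTION 1:** *We have $K\to\infty$ and $m\ge n$. For a constant $C_0$:*

*(i) The map $\theta\mapsto X^\theta$ is $d+2$ times continuously differentiable. If $V$ is $X^\theta$ or a partial derivative of order at most $d+2$, then $|V|\le C_0\sqrt K$ and $E(a'V)^8\le C_0$ for all $\theta$ and all unit vectors $a$.*

*(ii) We have $|EX^\theta|\ge|\theta-\theta_0|/C_0$ on $\Theta$, and $\theta_0$ is at least $1/C_0$ from the boundary.*

The assumption is meant for many low-order moments of a long vector of outcomes. It allows skewness and common volatility factors. It excludes discontinuous simulators and increasingly fine local bases, such as splines with many knots.

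Let $\dot X=\partial X^\theta/\partial\theta'$ at $\theta_0$, and put $\Gamma=E\dot X$ and $\mathcal I=\Gamma'\Gamma$. The benchmark is
$$L_n=\mathcal I^{-1}\Gamma'(\bar X-\bar X^{\theta_0}).$$
It has mean zero and variance $(1/n+1/m)\mathcal I^{-1}$, and it is asymptotically normal by Lyapunov's theorem. An estimator is *efficient* if it equals $\theta_0+L_n+o_p(n^{-1/2})$.

We call the model *affine* if each column of $\dot X$ is a nonrandom affine function of $X$. This holds when $Y^\theta=\mu(\theta)+\Lambda_\theta Z$ with $\Lambda_\theta$ invertible and the moments span all polynomials up to a given degree, whatever the law of $Z$.

### B. Estimators

Let $\mathcal D$ be the class of logistic discriminators in $X$ with an intercept. The *adversarial estimator* $\hat\theta$ minimizes
$$M(\theta)=\sup_{D\in\mathcal D}\ \frac1n\sum_{i=1}^n\log D(X_i)+\frac1m\sum_{j=1}^m\log\big(1-D(X_j^\theta)\big).\tag{1}$$
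The *SMM estimator* $\hat\theta_{SMM}$ minimizes $(\bar X-\bar X^\theta)'\hat\Sigma^{-1}(\bar X-\bar X^\theta)$, where $\hat\Sigma$ is the covariance matrix of the observed sample.

For the third estimator, let $m=Hn$ and divide the simulated draws into $H$ paths of size $n$. Let $M_\ell$ be criterion (1) computed from the data and path $\ell$. Pair the $i$th observation with the $i$th draw of that path, and exchange their labels if a fair coin lands heads. The coins are independent and held fixed as $\theta$ varies. Let $M_\ell^*$ be the criterion computed with these shuffled labels. The *corrected estimator* is
$$\check\theta=\arg\min_{\theta\in\Theta}\ \frac1H\sum_{\ell=1}^H\big\{M_\ell(\theta)-M^*_\ell(\theta)\big\}.\tag{2}$$
Under the conditions below, each minimizer exists and is unique with probability tending to one.

## II. Theory

Three vectors in $\mathbb R^d$ govern the bias:
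$$b_W=E\big[\Gamma'X\,|X|^2\big],\qquad b_J=E[\dot X'X],\qquad b_M=\nabla\operatorname{kurt}(\theta_0).$$
Here
$$\operatorname{kurt}(\theta)=E\Big[\big\{(X^\theta-EX^\theta)'(\operatorname{Var}X^\theta)^{-1}(X^\theta-EX^\theta)\big\}^2\Big]$$
is the multivariate kurtosis of Mardia (1970). The vectors $b_W$ and $b_J$ come from estimating the weights and the Jacobian, and both are $O(K)$. The vector $b_M$ is $O(K^2)$.

**THEOREM 1:** *Under Assumption 1, if $K/n\to0$, then*
$$\hat\theta-\theta_0=L_n-\frac12\Big(\frac1n-\frac1m\Big)\mathcal I^{-1}(b_W-b_J)+o_p\Big(\frac1{\sqrt n}+\frac Kn\Big),$$
$$\hat\theta_{SMM}-\theta_0=L_n-\mathcal I^{-1}\Big(\frac{b_W}n+\frac{b_J}m\Big)+o_p\Big(\frac1{\sqrt n}+\frac Kn\Big).$$

To compare the two, suppose the model has a score that is linear in $X$. The score is then $\Gamma'X$, and differentiating $E|X^\theta|^2$ gives $b_W=2b_J$. The adversarial bias term is $(1-n/m)/(4+2n/m)$ times that of SMM. A very large simulated sample therefore leaves one quarter of the SMM bias, while a simulated sample of the observed size removes this term entirely.

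**THEOREM 2:** *Suppose Assumption 1 holds and $m=n$.*

*(a) If $K/n\to0$, then*
$$\hat\theta-\theta_0=L_n-\frac{\mathcal I^{-1}b_M}{8n^2}+o_p\Big(\frac1{\sqrt n}+\frac{K^2}{n^2}\Big).$$
*In particular, $\hat\theta$ is efficient if $K=o(n^{3/4})$.*

*(b) There is $\kappa_0>0$, depending only on $C_0$ and $\Theta$, such that if the model is affine and $K\le\kappa_0n$, then*
$$\hat\theta-\theta_0=L_n+O_p\big((K/n)^{1/4}n^{-1/2}\big).$$

The correction extends part (b) to nonlinear models and to several paths.

**THEOREM 3:** *Suppose Assumption 1 holds, $m=Hn$ with $H$ fixed, and $K\le\kappa_0n$. Then*
$$\check\theta-\theta_0=L_n+O_p\big((K/n)^{1/4}n^{-1/2}\big).$$
*Hence $\check\theta$ is $\sqrt n$-consistent. If $K=o(n)$, it is efficient and*
$$\sqrt n\,\mathcal I^{1/2}(\check\theta-\theta_0)\xrightarrow{d}N\big(0,(1+1/H)I\big).$$

All proofs are in the Appendix.

When $K=o(n)$, conventional standard errors are valid for $\check\theta$. Indeed, if $\hat\Gamma$ is the mean simulated Jacobian at $\check\theta$, the bounds in Appendix A give $\hat\Gamma'\hat\Sigma^{-1}\hat\Gamma=\mathcal I+o_p(1)$. In a regular likelihood model, $\mathcal I$ is the variance of the projection of the score on the moments. If that projection approximates the score in mean square, $\check\theta$ attains the Cramér–Rao bound up to the factor $1+1/H$.

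The following heuristic explains the role of equal sample sizes. Let $\bar M(\theta_1,\theta_2)$ be the expected criterion when the two samples are drawn at $\theta_1$ and $\theta_2$. If $m=n$, replacing $D$ by $1-D$ shows that $\bar M$ is symmetric. Therefore
$$\nabla_{\theta_2}\bar M(\theta_0,\theta_0)=\tfrac12\nabla_\theta\bar M(\theta,\theta)\big|_{\theta=\theta_0}.$$
The quantity $\bar M(\theta,\theta)$ measures how well the classifier fits labels that carry no information. Overfitting thus causes bias only to the extent that its amount changes with $\theta$.

For logistic regression, the leading amount depends only on $K$ and $n$, and the next term depends on the kurtosis. In an affine model the derivative is zero, because logistic regression is affine invariant. In other models the shuffled labels measure the change, and (2) subtracts it.

## III. Sharpness

Three examples show that the thresholds are attained.

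**Example 1.** This adds individual-specific volatility to the common-variance problem of Altonji and Segal (1996). Before normalization, $X_k^\theta=\theta v\xi_k$ for $k\le K$, with $\Theta=[1/2,2]$ and $\theta_0=1$. The volatility $v$ and the i.i.d. squared shocks $\xi_k$ are independent. They have fixed, bounded, positive, nondegenerate distributions with mean one. This model is affine.

**Example 2.** Let $\xi_0,\dots,\xi_K$ be independent fair signs, $\Theta=[1/4,3/4]$, and $\theta_0=1/2$. Put $X_1^\theta=\theta+\xi_1$ and $X_k^\theta=(1+\theta\xi_0)^{1/2}\xi_k$ for $k\ge2$.

**Example 3.** Put $X^\theta=(\theta+\xi_1,\xi_2,\dots,\xi_K)'$ with $\Theta=[-1,1]$. The shocks are independent, $\xi_1$ is standard normal conditioned on $|\xi_1|\le\sqrt K$, and the others are fair signs.

**PROPOSITION 1:** *The examples satisfy conditions (i) and (ii) of Assumption 1. Let $K\to\infty$.*

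*(a) In Example 1, let $m\ge2n$. Among sequences with $K=o(n)$, each of $\hat\theta$ and $\hat\theta_{SMM}$ is efficient if and only if $K=o(n^{1/2})$. For every sufficiently small $\kappa>0$, both are inconsistent when $K=\lfloor\kappa n\rfloor$.*

*(b) In Example 2, let $m=n$. Among sequences with $K=o(n)$, $\hat\theta$ is efficient if and only if $K=o(n^{3/4})$.*

*(c) In Example 3, let $m=Hn$ with $H$ fixed and $K/n\to\kappa\in(0,\kappa_0)$. Consider any estimator, possibly randomized, that is computed from the $X_i$ and the functions $\theta\mapsto X_j^\theta$ and is unchanged by invertible affine transformations of the moments. It cannot be efficient under both $\theta_0=0$ and $\theta_0=n^{-1/2}$.*

TABLE 1—RANGES OF EFFICIENCY UNDER ASSUMPTION 1

| Estimator | Order of the bias term | Sharp range |
|---|---|---|
| SMM | $K/n$ | $K=o(n^{1/2})$ |
| Adversarial, $m\ge2n$ | $K/n$ | $K=o(n^{1/2})$ |
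| Adversarial, $m=n$ | $K^2/n^2$ | $K=o(n^{3/4})$ |
| Adversarial, $m=n$, affine model | absent | $K=o(n)$ |
| Corrected, $m=Hn$ | absent | $K=o(n)$ |

## IV. Conclusion

With many moments, the size of the simulated sample affects bias as well as variance. Under Assumption 1, a logistic discriminator trained on a large simulated sample has the same $\sqrt n$ limit on moments as SMM. Balancing the samples raises the limit to $n^{3/4}$, and the shuffled-label correction raises it to $n$. This favors spending extra simulations on additional balanced comparisons.

When $K$ is proportional to $n$, we obtain the parametric rate only for a small ratio, and we do not derive a limit distribution. Misspecified models and neural network discriminators are outside these results.

## Appendix

Write $\kappa=K/n\le\kappa_0$. The positive constants $c$ and $C$ depend only on $C_0$, $\Theta$, and the order of any moment being bounded. They do not depend on $\kappa_0$, which is taken sufficiently small. For matrices, $O(\cdot)$ refers to the operator norm.

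### A. Reduction to the Gradient

Put $x=(1,X')'$, and similarly for simulated points, so that $Exx'=I$ at $\theta_0$. Give observed points the label $\varepsilon=1$ and simulated points the label $\varepsilon=-1$. Let $\mathbb E_n$ and $\mathbb E_m$ denote the two sample averages, and let $\langle f\rangle=(\mathbb E_nf+\mathbb E_mf)/2$.

Write the log odds as $2t$ with $t=\beta'x$, and put $\psi=\log\cosh$. After replacing $M$ by $(M+\log4)/2$,
$$M(\theta)=\sup_\beta F(\theta,\beta),\qquad F=\langle\varepsilon t-\psi(t)\rangle.$$
We rescale $M_\ell$ and $M_\ell^*$ in the same way. Define
$$\Delta=\langle\varepsilon x\rangle,\qquad S=\langle xx'\rangle,\qquad A=\langle\psi''(t)xx'\rangle.$$
A dot now denotes differentiation in $\theta$ along a unit vector. Put $\dot t=\beta'\dot x$, and let $\gamma=E\dot x$ and $B=E[x\dot x']$, both at $\theta_0$. We repeatedly use the inequality $|\mathbb E_m[fV]|^2\le\|\mathbb E_mVV'\|\,\mathbb E_mf^2$.

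Call a random vector $V$ of dimension $k\in[K,2K+2]$ *tame* if $|V|\le C\sqrt K$ and $E(a'V)^8\le C|a|^8$. Theorem 1 of Tikhomirov (2018) implies the following. If $V$ is tame and centered with identity covariance, then the second-moment matrix of $\nu\ge2k$ independent copies is within $C\sqrt{k/\nu}$ of $I$ with probability at least $1-1/k$. Consequently, for every tame $V$ and every $\nu\ge n$,
$$\Pr\big(\|\mathbb E_\nu VV'-EVV'\|>C\sqrt\kappa\big)\le3/K.\tag{A1}$$
To see this, take a constant $\lambda\ge1$ with $EVV'\preceq\lambda I$, an independent sign $\eta$, and an independent vector of signs $\zeta$. Apply the theorem to $\zeta$ and to the two vectors $\lambda^{-1/2}\{\eta V\pm(\lambda I-EVV')^{1/2}\zeta\}$. Adding the second-moment matrices of the last two cancels the cross terms and gives (A1).

Next, let $U$ and $V$ be centered vectors of dimension at most $K+1$, with covariances at most $CI$ and $E|U|^4+E|V|^4\le CK^2$. For $\nu\ge n$ independent copies of $(U,V)$,
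$$(\mathbb E_\nu U)'(\mathbb E_\nu V)=E[U'V]/\nu+o_{L^2}(\kappa).\tag{A2}$$
Indeed, the diagonal terms have total variance $O(K^2/\nu^3)$, and the others have mean zero and total variance $O(K/\nu^2)$. If the two averages come from independent samples, their inner product is $o_{L^2}(\kappa)$.

**LEMMA 1:** *With probability tending to one, the following hold.*

*(a) Let $V$ be $x^\theta$ or a derivative of order at most two, possibly multiplied by an independent sign. Then $\sup_\theta\|\mathbb E_mVV'\|\le C$ and $\sup_\theta|\mathbb E_mV-EV|\le C\sqrt\kappa$. The same bounds hold for the observed sample.*

*(b) For a constant $r_0>0$, we have $A\succeq cI$ for all $\theta$ and all $|\beta|\le r_0$.*

**PROOF:** For a smooth map $f$ from $\Theta$ to a normed space, the fundamental theorem of calculus in each coordinate gives
$$\sup_\Theta\|f\|\le C\sum_{\iota\in\{0,1\}^d}\int_\Theta\|\partial^\iota f\|.$$
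First let $f$ be the matrix with rows $V_j'/\sqrt m$. At each $\theta$, $\|\partial^\iota f\|$ is always at most $C\sqrt K$. By (A1), it exceeds a suitable $C$ with probability at most $3/K$. Hence $E(\|\partial^\iota f\|-C)_+\to0$ uniformly in $\theta$.

Next let $f=\mathbb E_mV-EV$. By (A2), $E(|\partial^\iota f|-C\sqrt\kappa)_+=o(\sqrt\kappa)$ uniformly in $\theta$. Integration and Markov's inequality prove (a).

For (b), the Paley–Zygmund inequality gives $\Pr(|a'x|\ge1/2)\ge3c_1>0$ for every unit vector $a$. These events form a class of VC dimension $O(K)$. The VC and bounded-difference inequalities bound the uniform deviation of their frequencies by $C\sqrt\kappa+o_p(1)$. Thus, for every $a$, at least $2c_1n$ observed points satisfy $|a'x_i|\ge1/2$.

If $|\beta|\le r_0$, at most $Cnr_0^2\le c_1n$ observed points have $|t_i|>1$. The remaining points give $a'Aa\ge c_1\psi''(1)/8$. ∎

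On the ball $|\beta|\le r_0$, part (b) gives $F\le\beta'\Delta-c|\beta|^2/2$, whatever the labels. Also, $F$ is concave and vanishes at zero. Hence there is a constant $\delta>0$ such that, whenever $|\Delta|\le2\delta$, the maximizer is unique and
$$|\beta|\le\min(r_0,C|\Delta|),\qquad0\le M\le C|\Delta|^2.\tag{A3}$$
There $M$ is twice continuously differentiable, by the implicit function theorem. The envelope theorem gives
$$\dot M=\tfrac12\mathbb E_m[(\varepsilon-\tanh t)\dot t].\tag{A4}$$

**LEMMA 2:** *Let $\mathcal M$ be $M$ or the criterion in (2). With probability tending to one, it has a unique minimizer $\tilde\theta$, and*
$$\tilde\theta-\theta_0=-4\{\mathcal I+O(\kappa^{1/4})\}^{-1}\nabla\mathcal M(\theta_0).$$

**PROOF:** Since $\psi(t)\le t^2/2$ and $S\preceq CI$, we have $M\ge c|\Delta|^2$. Lemma 1 and Assumption 1 give
$$c|\theta-\theta_0|-C\sqrt\kappa\le|\Delta|\le C|\theta-\theta_0|+C\sqrt\kappa.$$
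By (A3), $M(\theta_0)\le C\kappa$. With shuffled labels, Lemma 1(a) gives $|\Delta|\le C\sqrt\kappa$ on all of $\Theta$. Each $M^*_\ell$ is therefore smooth and lies in $[0,C\kappa]$. It follows that $\mathcal M$ is lower semicontinuous, and that its minimizers lie in a ball of radius $C\sqrt\kappa$ about $\theta_0$.

On this ball, $|\beta|\le C\sqrt\kappa$ and $S=I+O(\sqrt\kappa)$. Moreover, $\ddot M=F_{\theta\theta}+F_{\beta\theta}'A^{-1}F_{\beta\theta}$, where
$$F_{\theta\theta}=\tfrac12\mathbb E_m[(\varepsilon-\tanh t)\beta'\ddot x-\psi''(t)\dot t^2]=O(\sqrt\kappa),$$
$$F_{\beta\theta}=\tfrac12\mathbb E_m[(\varepsilon-\tanh t)\dot x-\psi''(t)\dot tx]=\tfrac12\mathbb E_m[\varepsilon\dot x]+O(\sqrt\kappa).$$
With shuffled labels, $F_{\beta\theta}=O(\sqrt\kappa)$, so $\ddot M_\ell^*=O(\sqrt\kappa)$. With the true labels, $F_{\beta\theta}=-\gamma/2+O(\sqrt\kappa)$.

Chebyshev's inequality gives $\langle(\gamma'x^{\theta_0})^4\rangle\le C$ with probability tending to one. Since $1-\psi''=\tanh^2$,
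$$|(S-A)\gamma|^2\le C\langle\tanh^4(t)(\gamma'x^\theta)^2\rangle\le C\langle t^2\rangle^{1/2}\langle(\gamma'x^{\theta_0})^4\rangle^{1/2}+C\kappa\le C\sqrt\kappa.$$
Thus $A^{-1}\gamma=\gamma+O(\kappa^{1/4})$, and $\nabla^2\mathcal M=\mathcal I/4+O(\kappa^{1/4})$ on the ball.

Assumption 1(ii) gives $\mathcal I\succeq cI$ and places the ball inside $\Theta$. The minimizer is therefore unique and interior. Integrating the Hessian from $\theta_0$ to $\tilde\theta$ proves the claim. ∎

From now on, all quantities are evaluated at $\theta_0$ unless stated otherwise.

### B. Proof of Theorem 1

Let $\beta^0=S^{-1}\Delta$ be the weighted least squares coefficient, and let $t^0=x'\beta^0$. If $\beta^0_{-i}$ omits point $i$, the usual deletion formula is
$$t_i^0=(1-h_i)x_i'\beta^0_{-i}+h_i\varepsilon_i,$$
where $h_i$ is the leverage. Deleting a point changes $S$ by $O(\kappa)$ and $\Delta$ by $O(\sqrt K/n)$. With probability tending to one, therefore, $0\le h_i\le C\kappa$ and $|\beta^0_{-i}|\le C\sqrt\kappa$ for all $i$.

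Since $x_i$ is independent of $\beta^0_{-i}$,
$$E\big[(x_i'\beta^0_{-i})^6\,1\{|\beta^0_{-i}|\le C\sqrt\kappa\}\big]\le C\kappa^3.$$
Hence $\langle(t^0)^6\rangle=O_p(\kappa^3)$. Strong concavity now gives
$$|\beta-\beta^0|\le C|\langle(t^0-\tanh t^0)x\rangle|=O_p(\kappa^{3/2}).$$

Also, $\beta^0=\Delta-(S-I)\Delta+O_p(\kappa^{3/2})$. Applying (A1) to $(x,\dot x)$ gives $\mathbb E_mx\dot x'=B+O_p(\sqrt\kappa)$. Substitution in (A4) yields
$$-2\dot M=\gamma'\Delta-\gamma'(S-I)\Delta+(\mathbb E_m\dot x-\gamma)'\Delta+\Delta'B\Delta+O_p(\kappa^{3/2}).$$
The first coordinate of $\Delta$ is zero, and the others are $(\bar X-\bar X^{\theta_0})/2$. Let $b_W$ and $b_J$ stand for their components in the direction of differentiation. By (A2), up to $o_p(\kappa)$,
$$\gamma'(S-I)\Delta=\frac{b_W}4\Big(\frac1n-\frac1m\Big),\qquad(\mathbb E_m\dot x-\gamma)'\Delta=-\frac{b_J}{2m},\qquad\Delta'B\Delta=\frac{b_J}4\Big(\frac1n+\frac1m\Big).$$
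Thus
$$-4\dot M=2\gamma'\Delta-\tfrac12(1/n-1/m)(b_W-b_J)+o_p(\kappa),$$
and Lemma 2 gives the first expansion.

For SMM, drop the constant coordinate. We have $\hat\Sigma=\mathbb E_nXX'+O_p(\kappa)=I+O_p(\sqrt\kappa)$. By Lemma 1, the minimizer is within $O_p(\sqrt\kappa)$ of $\theta_0$. In that neighborhood, half the criterion has Hessian $\mathcal I+O_p(\sqrt\kappa)$. Its negative derivative at $\theta_0$ is
$$2(\mathbb E_m\dot x)'\hat\Sigma^{-1}\Delta=2\gamma'\Delta-2\gamma'(\mathbb E_nXX'-I)\Delta+2(\mathbb E_m\dot x-\gamma)'\Delta+O_p(\kappa^{3/2}).$$
By (A2), this equals $2\gamma'\Delta-b_W/n-b_J/m+o_p(\kappa)$, which gives the second expansion. ∎

### C. Logistic Regression on Random Labels

Let $m=n$ and $N=2n$. The two samples can be generated as follows. Draw $N$ independent shocks, and pair shock $k$ with shock $n+k$. Then draw independent fair signs $\varepsilon_1,\dots,\varepsilon_n$, put $\varepsilon_{n+k}=-\varepsilon_k$, and declare the points with positive sign to be observed. Every point now carries both $x_l$ and $\dot x_l$, although the researcher does not see the derivative at observed points.

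Let $P$ and $Q$ have rows $p_l'=x_l'/\sqrt N$ and $q_l'=\dot x_l'/\sqrt N$. Put $\Xi=E\varepsilon\varepsilon'$, so that $\|\Xi\|=2$, and put $I_0=\operatorname{diag}(0,I_K)$. With probability tending to one, the shocks satisfy
$$|p_l|^2+|q_l|^2\le C\kappa,\qquad\|P\|+\|Q\|\le C,\qquad Q'\mathbf 1/\sqrt N=\gamma+O(\sqrt\kappa),$$
$$S=P'P=I+O(\sqrt\kappa),\qquad P'Q=B+O(\sqrt\kappa),$$
$$P'\Xi P=I_0+O(\sqrt\kappa),\qquad P'\Xi Q=I_0B+O(\sqrt\kappa),\tag{A5}$$
and the conclusion of Lemma 1(b). These statements follow from Lemma 1 and (A1), applied to $(x,\dot x)$ and to its differences within pairs. None of them involves the signs. Condition on such shocks, and let $E_\varepsilon$ and $\|\cdot\|_s$ denote expectation and the $L^s$ norm over the signs.

Put $u=\sqrt N\beta$ and $u^0=S^{-1}P'\varepsilon$. Then $t=Pu$ and $\dot t=Qu$, and the first-order condition is
$$P'(\varepsilon-\tanh t)=0.\tag{A6}$$
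Let $\mathcal A_j=\{\varepsilon:|P'\varepsilon|\le j\delta\sqrt N\}$. By (A3), $u$ is well defined on $\mathcal A_2$ and satisfies $|u|\le C|P'\varepsilon|$. By uniqueness, it is odd in $\varepsilon$.

The function $|P'\varepsilon|$ is convex and $C$-Lipschitz in the signs, with mean at most $C\sqrt K$. Such functions have sub-Gaussian upper tails (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). Hence $\Pr(\mathcal A_1^c)\le e^{-cn}$.

Let $D_kf$ be the change in $f$ when the two labels in pair $k$ are exchanged. Put
$$z_k=D_k(P'\varepsilon)=-2\varepsilon_k(p_k-p_{n+k}).$$
Then $|z_k|^2\le C\kappa$ and $\sum_kz_kz_k'\preceq CI$. For large $n$, an exchange takes $\mathcal A_1$ into $\mathcal A_2$.

**LEMMA 3:** *Let $\varepsilon\in\mathcal A_1$, and let $W$ be the $N\times n$ matrix with entries $W_{lk}=(p_l'D_ku)^2$. Then*
$$|D_ku|^2\le C\kappa,\qquad\sum_k(D_ku)(D_ku)'\preceq CI,\qquad\|W\|\le C\kappa.$$

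**PROOF:** Subtracting the two first-order conditions gives $P'D_k\tanh t=z_k$. Taking the inner product with $D_ku$ and using Lemma 1(b) gives $c|D_ku|^2\le z_k'D_ku$. This proves the first bound.

Taylor's theorem gives
$$D_ku=A^{-1}z_k-A^{-1}P'w_k,\qquad|w_{lk}|\le W_{lk},\tag{A7}$$
where $A$ is evaluated at $u(\varepsilon)$ and so does not depend on $k$. Let $\lambda$ be the operator norm of the matrix with columns $D_ku$.

Each column sum of $W$ is $|PD_ku|^2\le C\kappa$. Each row sum is at most $\lambda^2|p_l|^2\le C\kappa\lambda^2$. The Schur test therefore gives $\|W\|\le C\kappa\lambda$. The matrix with columns $w_k$ has norm at most $\|W\|$, so (A7) implies
$$\lambda\le C+C\kappa\lambda.$$
For small $\kappa_0$ this gives $\lambda\le C$, and both remaining bounds follow. ∎

Define
$$\mathcal E(\varepsilon)=\sum_l(\varepsilon_l-\tanh t_l)\dot t_l,\qquad\mathcal O(\varepsilon)=\sum_l\varepsilon_l\tanh(t_l)\dot t_l.$$
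The first is even in $\varepsilon$ and the second is odd. In expectations over the signs, every expression involving $u$ is set to zero outside $\mathcal A_2$. This preserves oddness.

**LEMMA 4:** *For each fixed $s\ge2$ and each vector $a$ not depending on the signs,*
$$\|a'u\|_s\le C|a|,\qquad\|a'(u-u^0)\|_s\le C\kappa|a|,\qquad\|\mathcal O\|_2+\|\mathcal E-E_\varepsilon\mathcal E\|_2\le C\sqrt K.$$

**PROOF:** We use the moment form of the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 15.5):
$$\|f-E_\varepsilon f\|_s\le C\Big\|\Big(\sum_k(D_kf)^2\Big)^{1/2}\Big\|_s.$$
Each function considered is bounded by a power of $n$, times $|a|$ where relevant. The contribution of $\mathcal A_1^c$ is therefore exponentially small, and it suffices to bound the differences on $\mathcal A_1$. Odd functions have mean zero, so the first claim follows from Lemma 3. In particular, $\|t_l\|_s\le C\sqrt\kappa$ for every fixed $s$.

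For the second claim, (A7) gives
$$D_k(u-u^0)=(A^{-1}-S^{-1})z_k-A^{-1}P'w_k.$$
The symmetric matrix $A^{-1}-S^{-1}$ equals $A^{-1}P'\operatorname{diag}(\tanh^2t)PS^{-1}$. Hence
$$\sum_k\{a'D_k(u-u^0)\}^2\le C\sum_lt_l^4(p_l'S^{-1}a)^2+C\kappa^2|a|^2.$$
By Minkowski's inequality, the right side has $L^{s/2}$ norm at most $C\kappa^2|a|^2$.

For the third claim, both functions have the form $f=\sum_l\varphi(\varepsilon_l,t_l)\dot t_l$. Here $\varphi$ and its first two derivatives in $t$ are bounded. Change first $u$ and then the two labels. Taylor's theorem gives
$$|D_kf|\le|g'D_ku|+C\sum_lW_{lk}|\dot t_l|+C|D_ku|^2+C(|\dot t_k|+|\dot t_{n+k}|+\kappa),$$
where
$$g=\sum_l\{\varphi_t(\varepsilon_l,t_l)\dot t_lp_l+\varphi(\varepsilon_l,t_l)q_l\}.$$
In both cases $|g|\le C(|u|+|Q'\varepsilon|)$, because $|\tanh t_l|\le|t_l|$. Lemma 3 now gives
$$\sum_k(D_kf)^2\le C(|P'\varepsilon|^2+|Q'\varepsilon|^2+n\kappa^2).$$
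The expectation of the right side is at most $CK$. ∎

### D. Proofs of Theorems 2 and 3

The indicator that point $l$ is simulated is $(1-\varepsilon_l)/2$. Equation (A4) therefore becomes
$$2N\dot M=\mathcal E+\mathcal O-(Q'\mathbf 1)'u.$$
By Lemma 4, replacing $u$ by $u^0$ in the last term costs $O_p(\kappa\sqrt n)=O_p(\sqrt K)$. The vector $S^{-1}Q'\mathbf 1-\sqrt N\gamma$ has norm $O(\sqrt K)$ and does not depend on the signs. Its inner product with $P'\varepsilon$ is thus $O_p(\sqrt K)$. Since $P'\varepsilon=\sqrt N\Delta$, Lemma 4 yields
$$-4\dot M=2\gamma'\Delta-\frac{E_\varepsilon\mathcal E}n+O_p\Big(\frac{\sqrt K}n\Big).\tag{A8}$$

**PROOF OF THEOREM 2(b):** In an affine model, the columns of $Q$ lie in the column space of $P$. By (A6), $\mathcal E=0$. The result follows from (A8) and Lemma 2. ∎

**PROOF OF THEOREM 3:** Fix a path. Given the shocks, the shuffled labels $\varepsilon^*$ are an independent copy of $\varepsilon$. Let stars denote the fit to those labels. The points that move with $\theta$ are still those with $\varepsilon_l=-1$, so (A4) gives
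$$2N\dot M^*_\ell=\mathcal E(\varepsilon^*)-\sum_l\varepsilon_l(\varepsilon_l^*-\tanh t_l^*)\dot t_l^*.$$
Given $\varepsilon^*$, the sum has mean zero and variance at most $C|u^*|^2=O_p(K)$. By Lemma 4, $\mathcal E(\varepsilon^*)=E_\varepsilon\mathcal E+O_p(\sqrt K)$. The term $E_\varepsilon\mathcal E$ therefore cancels against the one in (A8):
$$-4(\dot M_\ell-\dot M_\ell^*)=2\gamma'\Delta+O_p(\sqrt K/n).$$
Average over the $H$ paths and apply Lemma 2. ∎

**PROOF OF THEOREM 2(a):** Let $b_M$ stand for its component in the direction of differentiation. By (A8) and Lemma 2, it suffices to show that
$$E_\varepsilon\mathcal E=\frac{b_M}{4N}+o_p(n\kappa^2)+O_p(1).\tag{A9}$$

Let $R=Q-PS^{-1}P'Q$, with rows $R_l'$. Then $P'R=0$, $\|R\|\le C$, and $|R_l|^2\le C\kappa$. Put $e=t-\tanh t$. Equation (A6) gives
$$u=u^0+S^{-1}P'e,\qquad\mathcal E=(\varepsilon+e)'Ru.$$
Let $e_l^0=(p_l'u^0)^3/3$. Lemma 4 and the bound $|t-\tanh t-t^3/3|\le C|t|^5$ give
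$$\|e_l\|_2\le C\kappa^{3/2},\qquad\|e_l-e_l^0\|_2\le C\kappa^{5/2}.$$
Also, $E_\varepsilon(|R'\varepsilon|^2+|u^0|^2)\le CK$. With $T=RS^{-1}P'$, the Cauchy–Schwarz inequality gives
$$E_\varepsilon\mathcal E=E_\varepsilon[\varepsilon'T\varepsilon]+\sum_lE_\varepsilon[e_l^0\,p_l'S^{-1}R'\varepsilon]+\sum_lE_\varepsilon[e_l^0\,R_l'u^0]+O(n\kappa^3).\tag{A10}$$
The restriction to $\mathcal A_2$ has been dropped from these polynomial terms, at an exponentially small cost.

*The quadratic term.* We have $\operatorname{tr}T=0$. We also have $\mathbf 1'T=0$, because $P$ contains the intercept. Put $\tau_{ij}=T_{ij}+T_{ji}$. Then $\sum_{i<j}\tau_{ij}=0$ and $E_\varepsilon[\varepsilon'T\varepsilon]=-\sum_k\tau_{k,n+k}$.

The shocks are exchangeable, so this last sum has the same unconditional law as the sum of $\tau$ over a uniformly random perfect matching. Given $T$, that sum has second moment
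$$\frac{\sum_{i<j}\tau_{ij}^2}{N-1}+\frac{\sum_{i<j}\tau_{ij}^2-\sum_i\big(\sum_{j\ne i}\tau_{ij}\big)^2}{(N-1)(N-3)}\le\frac{C\operatorname{tr}(T'T)}N.$$
Since $\operatorname{tr}(T'T)\le CK$ with probability tending to one, the quadratic term is $O_p(1)$.

*The quartic terms.* For $U=\sum_{k\le n}U_k\varepsilon_k$ and $V=\sum_{k\le n}V_k\varepsilon_k$,
$$E[U^3V]=3E[U^2]E[UV]-2\sum_kU_k^3V_k.$$
Take $U=p_l'u^0$, and let $V$ be either $p_l'S^{-1}R'\varepsilon$ or $R_l'u^0$. Then $\max_k|U_k|\le C\kappa$, and both variances are at most $C\kappa$. The last sum is therefore $O(\kappa^3)$. By (A5),
$$\operatorname{Var}(u^0)=I_0+O(\sqrt\kappa),\qquad\operatorname{Cov}(u^0,R'\varepsilon)=S^{-1}P'\Xi R=O(\sqrt\kappa).$$
It follows that the first sum in (A10) is $O(n\kappa^{5/2})$.

The first coordinate of $R_l$ is zero, and $R_l=q_l-B'p_l+O(\kappa)$. Hence the second sum is
$$\frac1{N^2}\sum_l|X_l|^2(x_l'\dot x_l-x_l'Bx_l)+O(n\kappa^{5/2})=\frac1NE\big[|X|^2(x'\dot x-x'Bx)\big]+o_p(n\kappa^2).$$
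The last step uses Chebyshev's inequality, as the summands are independent and bounded by $CK^2$.

Finally, the quadratic form inside $\operatorname{kurt}(\theta)$ equals $x^{\theta\prime}(Ex^\theta x^{\theta\prime})^{-1}x^\theta-1$. At $\theta_0$ it has value $|X|^2$ and derivative $2(x'\dot x-x'Bx)$. The expectation in the last display is therefore $b_M/4$, which proves (A9). ∎

### E. Proof of Proposition 1

*(a)* Let $\tilde X$ be the moment vector before normalization. Its covariance is
$$\Sigma=\operatorname{Var}(v)\mathbf 1\mathbf 1'+E[v^2]\operatorname{Var}(\xi_1)I.$$
The decomposition
$$a'(\tilde X-\mathbf 1)=v\sum_ka_k(\xi_k-1)+(v-1)\sum_ka_k$$
shows that the $L^8$ norm of the left side is at most $C(a'\Sigma a)^{1/2}$. Also, $\|\Sigma^{-1}\|\le C$.

After normalization, $X^\theta=\theta X+(\theta-1)\Gamma$, where $\Gamma=\Sigma^{-1/2}\mathbf 1$ and $\mathcal I\to1/\operatorname{Var}(v)$. This verifies conditions (i) and (ii), and it gives $b_J=K$.

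By the law of large numbers, $\Gamma'X\to(v-1)/\operatorname{Var}(v)$ and $|X|^2/K\to v^2/Ev^2$. Bounded convergence gives
$$\frac{b_W}K\to\frac{Ev^3-Ev^2}{Ev^2(Ev^2-1)}>1,$$
where the inequality follows from $(Ev^2)^2<Ev\,Ev^3=Ev^3$. Both bias terms in Theorem 1 thus have exact order $K/n$. This proves the first claim.

Suppose either estimator were consistent for each of a sequence of ratios $\kappa_j\downarrow0$. Choose increasing $n_j\ge j/\kappa_j^2$ so large that its error, with $K=\lfloor\kappa_jn_j\rfloor$, exceeds $\kappa_j/j$ with probability at most $1/j$. Along this sequence, $K/n\to0$, $K/\sqrt n\to\infty$, and the error is $o_p(K/n)$. This contradicts Theorem 1.

*(b)* Conditions (i) and (ii) follow from boundedness, Khintchine's inequality, and $EX_1^\theta=\theta$. We have $\operatorname{Var}X^\theta=I$, $\mathcal I=1$, and
$$\operatorname{kurt}(\theta)=K^2+(K-1)^2\theta^2.$$
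Theorem 2(a) gives the bias term $-(K-1)^2/(8n^2)$. This is $o(n^{-1/2})$ exactly when $K=o(n^{3/4})$.

*(c)* Conditions (i) and (ii) hold as in (b), and $\mathcal I\to1$. Removing the truncation changes the law of the samples by $o(1)$ in total variation, so we take $\xi_1$ to be normal.

Put $N=n+m$. Stack the first coordinates of the observed points and of the simulated points at $\theta=0$. This gives $y\sim N(\theta_0\iota,I_N)$, where $\iota$ indicates the observed points. Let $\Pi$ project on the constant and the other $K-1$ moments. By invariance, the estimator depends on $y$ only through $(I-\Pi)y$.

Given the other moments, the laws of this vector under the two parameter values have total variation distance $2\Phi(\rho/2)-1$, where $\rho^2=|(I-\Pi)\iota|^2/n$. Exchangeability gives
$$E(I-\Pi)=\frac{N-E\operatorname{rank}\Pi}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1'}N\Big).$$
By (A1), the rank is $K$ with probability tending to one. Hence
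$$E\rho^2\to\rho_0^2\Big(1-\frac\kappa{H+1}\Big),\qquad\rho_0^2=\frac H{H+1}.$$
The function $r\mapsto\Phi(\sqrt r/2)$ is concave. By Jensen's inequality, the total variation distance between the two laws of the estimator has upper limit strictly below $2\Phi(\rho_0/2)-1$.

If the estimator were efficient under both values, the probabilities that it exceeds $1/(2\sqrt n)$ would differ by $2\Phi(\rho_0/2)-1+o(1)$. This is a contradiction. ∎
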